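# Optimal Relativized Round Bounds for Learning Easy Circuit Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Circuit expressions of logarithmic time-bounded Kolmogorov complexity can be learned from membership queries with the help of an NP oracle, and $O(n/\log n)$ rounds of parallel oracle queries suffice. We prove that, relative to an oracle, this number of rounds is optimal for learners that use at most $n/6$ random bits. The lower bound persists when NP is replaced by approximate counting, or by promise problems with classical or quantum interactive proofs, and when unrestricted access to ⊕P is added. Relative to the same oracle, the linear-exponential-time versions of all these problems are solvable in E, but NE search is not. Relative to a second oracle, randomized and quantum algorithms with $o(n/\log n)$ rounds of such queries, without ⊕P, cannot find a canonical NP witness: on infinitely many instances, each witness is output with exponentially small probability. Throughout, queries that violate a promise are answered adversarially.

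## 1 Introduction

A learner that has only polynomially many candidate hypotheses needs few membership queries: one string for each pair of inequivalent candidates. The difficulty lies in finding these strings. Balcázar, Buhrman, and Hermo [5] studied this situation for Kolmogorov-easy circuit expressions. They proved that polynomial-time learnability is equivalent to hypothesis $Q$ of Allender and Watanabe [3], which asserts that every NE search problem is solvable in E. They also gave a learner that uses an NP oracle adaptively, and showed that relative to some oracle a single round of parallel NP queries is not enough.

This leaves two ways of improving their learner. One may use a small number of rounds instead of one, and one may compensate for the lack of adaptivity with a stronger oracle. The second possibility looks promising. A randomized learner needs only one round [6, 18], so an oracle that can estimate probabilities, count approximately, or count modulo 2 might be expected to replace the random bits.

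We show that, under relativization, these two ideas together save no more than a constant factor in the number of rounds. The oracles we allow include approximate counting and the promise versions of AM, IP, QMA, QIP, and MIP\*. Queries to ⊕P can be made at any moment and are not counted as rounds.

The closest earlier work is that of Impagliazzo and Tardos [13]. Their oracle for which E = NE but $Q$ fails is the source of the lower bound in [5]. It rests on a lower bound for parallel search, and we claim no novelty for deterministic algorithms with NP queries alone. The new difficulty is that a positive answer from one of our oracles need not have a short certificate. An adversary therefore cannot secure that answer by fixing a few bits.

Kawachi, Rossman, and Watanabe [14] proved that randomized nonadaptive witness finding needs $\Omega(n^2)$ monotone or NP queries. We share with them the idea that, on sparse random sets, queries behave as if they were monotone. Aaronson [1] showed that the NP queries used to learn general circuits cannot be parallelized by relativizing methods. His bound holds against unrestricted randomness, so it cannot apply to easy expressions. Goldwasser, Impagliazzo, Pitassi, and Santhanam [11] gave lower bounds for finding a canonical element of a dense set by direct queries. Our sets are sparse, but our queries are much stronger. Quantum search with few NP queries is studied in [10], and rounds of NP queries are a central resource in [15].

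The paper proceeds as follows. Section 2 isolates the property of the auxiliary oracles that we use: their positive answers have small fractional certificates. Section 3 contains two lemmas on sparse random sets conditioned on a downward closed event. In Section 4 we bound the size of a universe that can be searched with $r$ rounds of $p$ queries. The bound is $(p+1)^r$ times a polynomial in the parameters, and $(p+1)^r$ is attainable.

Section 5 derives the results on learning and on hypothesis $Q$. The last section treats randomized and quantum algorithms. These can find a witness in one round, but we show that with few rounds they cannot favor any particular witness.

## 2 Preliminaries

We write $[N]=\{1,\dots,N\}$ and identify a subset of $[N]$ with its characteristic vector. Symmetric difference is denoted by $\triangle$. A *weight function* is a map $w:[N]\to\mathbb R_{\ge0}$. We put $w(S)=\sum_{i\in S}w(i)$ and call $w([N])$ the *total* of $w$. The base of $\log$ is 2.

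**Easy expressions and learners**

Circuit expressions are built from Boolean circuits by union and Kleene star, and can be evaluated in polynomial time. We follow the relativized bounded learning model of [5]: all machines have access to an oracle $A$, and circuits may contain oracle gates.

**Definition 1** At length bound $n$, the class $\mathrm{KCE}_c$ consists of the expressions that a fixed universal machine prints within $n^c$ steps from a seed of at most $c\log n$ bits. A *learner* for $\mathrm{KCE}_c$ receives $0^n$ and makes membership queries to a target that agrees with one of these expressions up to length $n$. It must output, in polynomial time, an expression that agrees with the target up to length $n$.

For an oracle $A$, let
$$X_n=\{x\in\{0,1\}^n \mid 1x\in A\}.$$
The sets $X_n$ and $\emptyset$ are recognized by $n$-input circuits that can be printed from $n$ alone. Fix a constant $c_0$ such that both circuits are in $\mathrm{KCE}_{c_0}$ for all $n\ge2$. These will be the only targets in our lower bound.

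**Auxiliary oracles**

**Definition 2** A promise problem is *verifiable* if it has one of the following forms.

1. A polynomial-time classical or quantum verifier, with oracle $A$, interacts with one or more unbounded provers, which may be classical, quantum, or entangled. An input is a yes-instance if some strategy is accepted with probability at least $2/3$. It is a no-instance if every strategy is accepted with probability at most $1/3$.

2. A nondeterministic polynomial-time machine with oracle $A$ is given. From the input one computes, in polynomial time without oracle, a number $M\ge0$ in binary and a number $k\ge1$ in unary. The input is a yes-instance if there are more than $(1+1/k)M$ accepting paths, and a no-instance if there are at most $M$.

A learner may use finitely many verifiable problems as auxiliary oracles. As in [5], these have no access to the target. A *round* is a list of instances, all written down before any is answered. The learner must succeed whatever answers are assigned to the instances outside the promise. Membership queries, direct queries to $A$, and queries to $\oplus\mathrm P^A$ when allowed, may be adaptive and do not count as rounds.

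We study these oracles through the following abstraction. Its parameter is the one-sided form of fractional certificate complexity [2, 16].

**Definition 3** A *question* $z$ about an unknown $X\subseteq[N]$ is given by two disjoint families $\mathrm{Yes}_z$ and $\mathrm{No}_z$ of subsets of $[N]$. It has *weight at most $b$* if for each $Y\in\mathrm{Yes}_z$ there is a weight function $w_{z,Y}$, of total at most $b$, such that
$$w_{z,Y}(X\triangle Y)\ge1\qquad\text{for all }X\in\mathrm{No}_z .$$
A *table* assigns an answer to each question. It is *correct for $X$* if it answers yes whenever $X\in\mathrm{Yes}_z$, and no whenever $X\in\mathrm{No}_z$.

For example, distinguishing $|X|\ge 2N/3$ from $|X|\le N/3$ has weight at most 3, although ordinary certificates for it have size $\Omega(N)$.

We recall the hybrid argument of [7]. Apply two sequences of unitaries $U_1,U_2,\dots$ and $U'_1,U'_2,\dots$ to the same state. The results are at distance at most $\sum_k\|(U_k-U'_k)\psi_k\|$, where $\psi_k$ is the state to which $U_k$ is applied in the first sequence.

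The *query magnitude* $q(i)$ in a run is the sum, over its queries, of the probability that the query register holds $i$. For a run with $t$ queries, changing the oracle on a set $S$ thus moves the final state by at most $2\sqrt{t\,q(S)}$. The probability of any outcome changes by no more than this distance.

**Lemma 4** Fix all of $A$ except $X=X_n$, and identify $\{0,1\}^n$ with $[2^n]$. An instance of a verifiable problem whose machines run for at most $t$ steps defines a question of weight at most $36t^2$. For a ⊕P machine running for at most $t$ steps, acceptance is a polynomial in $X$ over $\mathbb F_2$ of degree at most $t$.

**Proof:** Let $Y$ make the instance positive.

For a verifier, fix a strategy accepted with probability at least $2/3$ when $X=Y$. The verifier and this fixed strategy together form a quantum algorithm with at most $t$ queries. Let $q$ be its query magnitude on $Y$. If $X$ makes the instance negative, then $1/3\le2\sqrt{t\,q(X\triangle Y)}$. So $w=36t\,q$ works.

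For approximate counting, let $w(i)$ be $k+1$ times the fraction of the accepting paths on $Y$ that query $i$. The total is at most $(k+1)t\le2t^2$. If $X$ makes the instance negative, more than a fraction $1/(k+1)$ of these paths are lost. Each lost path queries an element of $X\triangle Y$.

For ⊕P, consider all accepting paths, each with the oracle answers that it assumes. Add up, modulo 2, the products of literals stating that these answers are right. □

## 3 Random sets from an ideal

An *ideal* is a nonempty family of subsets of $[N]$ that is closed under taking subsets. Every ideal contains $\emptyset$. Fix $0<\delta\le1/2$, and let $\mu$ be the distribution that includes each element independently with probability $\delta$. To *draw $X$ from an ideal $\mathcal D$* means to draw it from $\mu$ conditioned on $X\in\mathcal D$.

Suppose that $X$ contains a set $Y\in\mathrm{Yes}_z$. The remaining elements of $X$ could still turn the answer into no. Our first lemma shows that this is unlikely if $Y$ is the *first* such subset of $X$. It is an instance of Harris's inequality [12], and has a short direct proof.

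**Lemma 5** Let $(Y_1,w_1),(Y_2,w_2),\dots$ be a finite list of sets paired with weight functions of total at most $B$. Draw $X$ from any ideal, and let $k(X)$ be the least $k$ with $Y_k\subseteq X$. For every $\theta>0$,
$$\Pr\big[\,k(X)\text{ exists and }w_{k(X)}(X\setminus Y_{k(X)})\ge\theta\,\big]\le \delta B/\theta .$$

**Proof:** Fix $k$ and $i\notin Y_k$. Suppose that $X$ is in the ideal, $k(X)=k$, and $i\in X$. Then $X\setminus\{i\}$ is in the ideal and has the same index $k$. Its measure is $(1-\delta)/\delta$ times that of $X$.

Hence $\Pr[i\in X\mid k(X)=k]\le\delta$. The conditional expectation of $w_k(X\setminus Y_k)$ is therefore at most $\delta B$, and Markov's inequality applies. □

The second lemma chooses the ideal. Let $\Phi$ be an integer-valued function on ideals. Call a family $\mathcal F$ of sets *essential for $\mathcal D$* if every ideal $\mathcal D'\subseteq\mathcal D$ disjoint from $\mathcal F$ has $\Phi(\mathcal D')<\Phi(\mathcal D)$.

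**Lemma 6** Let $K,M$ be positive integers, let $\Phi$ take values in $\{0,\dots,M-1\}$, and assume
$$\delta N\ge2KM\ln(N+1).$$
There is an ideal $\mathcal D$ such that, for $X$ drawn from $\mathcal D$, each of the following statements fails with probability at most $(N+1)^{-K}$:

1. $|X|>K$.
2. For a given family $\mathcal F$ essential for $\mathcal D$: whenever $|R|\le K$, some member of $\mathcal F$ is a subset of $X\setminus R$.

**Proof:** Put $\kappa=2K\ln(N+1)$, and choose $\mathcal D$ maximizing $\ln\mu(\mathcal D)-\kappa\Phi(\mathcal D)$.

For part 1, let $\mathcal D'=\{\emptyset\}$. Comparison with the ideal of all sets gives $\mu(\mathcal D)\ge e^{-\kappa(M-1)}$. On the other hand, $\mu(\mathcal D')\le e^{-\delta N}\le e^{-\kappa M}$. Therefore
$$\mu(\mathcal D')\le e^{-\kappa}\mu(\mathcal D).$$

For part 2, let $\mathcal D'$ consist of the sets in $\mathcal D$ that have no subset in $\mathcal F$. Either $\mathcal D'$ is empty, or it is an ideal with $\Phi(\mathcal D')\le\Phi(\mathcal D)-1$. By the choice of $\mathcal D$, the same inequality holds.

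In both cases, failure means that $X\setminus R\in\mathcal D'$ for some $R\subseteq X$ with $|R|\le K$. For fixed $R$, this event has $\mu$-measure at most $\mu(\mathcal D')$, because $\delta\le1/2$. There are at most $(N+1)^K$ choices of $R$. The conditional probability of failure is thus at most $(N+1)^Ke^{-\kappa}=(N+1)^{-K}$. □

## 4 Deterministic search in few rounds

We now prove the combinatorial bound behind the results on learning.

**Definition 7** An *$(r,p,b,\Delta)$-procedure* is a finite deterministic decision tree with two kinds of steps. A *round* asks at most $p$ questions of weight at most $b$. A *probe* asks for the value at $X$ of a polynomial over $\mathbb F_2$. Along each branch there are at most $r$ rounds, and the degrees of the probes add up to at most $\Delta$. All four parameters are positive integers.

Testing whether $i\in X$ is a probe of degree 1. We handle several procedures at once, so that later each one can correspond to a choice of random bits.

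**Theorem 8** Consider $s$ many $(r,p,b,\Delta)$-procedures, and assume
$$\frac{N}{\ln(N+1)}\ \ge\ 64\,s^5\,(rpb\Delta)^2\,(p+1)^r .$$
Then there are a nonempty set and a table correct for it such that, in all $s$ runs, every probe takes the same value as at $\emptyset$. In particular, no run tests an element of the set.

**Proof:** Put $\nu=srp$ and $d=s\Delta$. These bound the number of questions and the total degree of the probes in the $s$ runs together.

*The adversary.* An ideal $\mathcal D$ defines the following way of answering. A question $z$ receives yes if and only if $\mathrm{Yes}_z\cap\mathcal D\ne\emptyset$. A probe $g$ receives $g(\emptyset)$. This determines a run of each procedure.

As in the counting arguments for parallel NP queries [9], we keep track of the number of positive answers. The *rank* of a run is
$$\sum_{t=1}^r c_t\,(p+1)^{r-t},$$
where $c_t$ is the number of yes answers in round $t$, or 0 if that round does not take place. The rank is less than $(p+1)^r$.

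Replacing $\mathcal D$ by a smaller ideal either leaves a run unchanged or lowers its rank. Indeed, the first difference occurs in a round. There the same questions are asked, and the set of those answered yes shrinks strictly.

Let $G$ be the multilinear form of
$$\prod_g\big(1+g+g(\emptyset)\big),$$
where $g$ ranges over the probes in the $s$ runs. Its degree is at most $d$. It equals 1 exactly on the sets that agree with all the answers given to probes, and in particular $G(\emptyset)=1$.

Identify monomials with sets of variables. Let $e(\mathcal D)$ be the largest size of a monomial of $G$ that belongs to $\mathcal D$. This is defined, because $\emptyset$ is such a monomial. Set
$$\Phi(\mathcal D)=(d+1)\cdot(\text{sum of the $s$ ranks})+e(\mathcal D).$$

*The ideal.* Apply Lemma 6 with
$$\delta=\frac1{8\nu b},\qquad K=2d\nu b,\qquad M=2ds(p+1)^r .$$
We have $\Phi<M$, and the hypothesis of that lemma is exactly our assumption on $N$. Fix the resulting ideal $\mathcal D$, together with its runs and its polynomial $G$. Let $Z$ be the set of questions answered yes in these runs. Let $\mathcal T$ be the family of monomials of $G$ of size $e(\mathcal D)$.

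For each $z\in Z$, the family $\mathrm{Yes}_z$ is essential: a smaller ideal that avoids it changes some run, and so has smaller $\Phi$. The family $\mathcal T$ is essential too. A smaller ideal that avoids it either changes some run, or has the same $G$ and a smaller value of $e$.

Draw $X$ from $\mathcal D$. Order each family $\mathrm{Yes}_z$ arbitrarily. For $z\in Z$, let $Y_z$ be its first member contained in $X$, and put $w_z=w_{z,Y_z}$. Consider these conditions:

- (a) $|X|>K$.
- (b) For each $z\in Z$, the set $Y_z$ exists and $w_z(X\setminus Y_z)<1/2$.
- (c) Whenever $|R|\le K$, some $T\in\mathcal T$ is a subset of $X\setminus R$.

By Lemmas 5 and 6, the probability that one of them fails is at most
$$(\nu+2)(N+1)^{-K}+2\nu\delta b<\tfrac14+\tfrac14 .$$
Fix $X\in\mathcal D$ satisfying all three.

*Correcting the probes.* It may happen that $G(X)=0$. We repair this inside a monomial of maximum degree, as in an argument of Nisan and Smolensky (see [8]).

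Let $W=\sum_{z\in Z}w_z$ and $R=\{i\mid W(i)>1/(2d)\}$. Since $W$ has total at most $\nu b$, we have $|R|\le K$. By (c), there is $T\in\mathcal T$ inside $X\setminus R$. Then $W(T)\le1/2$.

In $G$, set the variables outside $X$ to 0 and those in $X\setminus T$ to 1. Every surviving monomial is a subset of $X$, so it belongs to $\mathcal D$ and has size at most $|T|$. Hence the coefficient of $T$ is still 1. A nonzero multilinear polynomial is nonzero at some point, so there is $X'$ with
$$X\setminus T\subseteq X'\subseteq X\qquad\text{and}\qquad G(X')=1 .$$

We claim that $X'$ is the required set. It is nonempty, since $|X|>K\ge|T|$. The answers to the probes are right, since $G(X')=1$. If $z$ was answered no, then $X'\notin\mathrm{Yes}_z$, because $X'\in\mathcal D$. If $z$ was answered yes, then
$$w_z(X'\triangle Y_z)\le w_z(X\setminus Y_z)+w_z(T)<1,$$
so $X'\notin\mathrm{No}_z$. The adversary's answers therefore extend to a table correct for $X'$. □

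The factor $(p+1)^r$ cannot be lowered. Asking whether $X$ meets a given set is a question of weight at most 1. With $p$ such questions, one finds a part that meets a nonempty $X$ in any partition into $p+1$ parts. So $r$ rounds find an element whenever $N\le(p+1)^r$.

## 5 The round complexity of learning

We start with the upper bound. It is the learner of [5], with the usual speed-up of prefix search by blocks.

**Proposition 9** Relative to every oracle, for every $c$ and $\varepsilon>0$, the class $\mathrm{KCE}_c$ has a deterministic learner that uses at most $\lceil\varepsilon n/\log n\rceil+1$ rounds of NP queries.

**Proof:** List the polynomially many expressions, and treat all pairs in parallel. One round finds, for each pair, a length at most $n$ at which the two differ, if there is one. Each further round extends a prefix of a distinguishing string by $\lceil(\log n)/\varepsilon\rceil$ bits, by trying all extensions.

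Ask membership queries on the strings obtained, and output any listed expression consistent with the answers. □

Randomness reduces the number of rounds to one. A pairwise independent hash function, described by $O(n)$ bits, yields a distinguishing string with constant probability in a single round [6, 18]. Polynomially many pairwise independent repetitions still cost $O(n)$ bits, and by Chebyshev's inequality they serve all pairs with high probability. Both resource bounds in the next theorem are therefore optimal up to constant factors.

**Theorem 10** There is an oracle $A$ relative to which the following hold.

1. Take any randomized learner for $\mathrm{KCE}_{c_0}$ with verifiable auxiliary problems and unrestricted access to a set in ⊕P. There is $\varepsilon>0$ such that, for infinitely many $n$, on some target and for some answers outside the promise, the learner either uses more than $\varepsilon n/\log n$ rounds, uses more than $n/6$ random bits, or errs with probability at least $1/2$.

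2. For every verifiable problem, some set in P contains all its tally yes-instances and none of its tally no-instances. Every tally set in ⊕P is in P.

**Proof:** Enumerate the descriptions of verifiable problems and of ⊕P machines as $\Pi_1,\Pi_2,\dots$, so that the machines of $\Pi_e$ run in time $t_e(m)=(m+2)^e$ for every oracle. The map
$$\ell(e,m)=2^e\big(2t_e(m)^2+1\big)$$
is injective. The oracle will consist of the strings that define the sets $X_n$, together with some *code strings* $0^{\ell(e,m)}$.

We require that $0^{\ell(e,m)}$ be in $A$ when $0^m$ is a yes-instance of $\Pi_e$, and not in $A$ when it is a no-instance. This gives part 2. The requirement on a code string of length $\ell$ depends only on strings of length less than $\sqrt\ell$. Hence any initial segment of $A$ that meets the requirements can be extended so as to keep meeting them, whatever the later sets $X_n$ are.

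For part 1 we proceed in stages, considering each learner, with its auxiliary problems, infinitely often. At a given stage, choose an integer $k\ge2$, depending only on the learner and those problems, with the following property: for large $n$, the learner and the machines of all the instances it asks run within $n^k$ steps. Put $\varepsilon=1/(7k)$.

Take $n$ large, and beyond all lengths fixed so far. Declare empty every set $X_{n'}$ not yet fixed, with $n'\le n^k$ and $n'\ne n$. The code strings of length at most $n^2$ do not depend on $X_n$, so fix those not yet fixed according to the requirements.

For each string of $\lfloor n/6\rfloor$ random bits, we define a procedure on the unknown set $X=X_n$. It has two phases.

The first phase determines the code strings up to length $n^k$. For $j=1,2,\dots$, consider those with length in the interval $(n^{2^j},n^{2^{j+1}}]$. Their requirements depend only on $X$ and on code strings already determined. By Lemma 4, they can be determined by one round of questions and some probes. This phase takes at most $k$ rounds and is the same in all the procedures.

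The second phase simulates the learner with target $X$. Membership queries of length $n$, direct queries about $X_n$, and ⊕P queries become probes. The answers to the other membership and direct queries are already known. Rounds of the learner become rounds of questions. The simulation stops if the learner tries to exceed $\varepsilon n/\log n$ rounds or $n/6$ random bits.

We obtain $s\le2^{n/6}$ procedures, with
$$N=2^n,\quad p=n^k,\quad b=36n^{2k},\quad \Delta=2n^{2k},\quad r\le\frac{n}{7k\log n}+k .$$
The right-hand side in Theorem 8 is at most $2^{5n/6+n/7}\,n^{O(1)}$. Since $5/6+1/7<1$, that theorem applies for large $n$.

Let $X_n$ be the set it provides, and fix the code strings as in the first phase. The table is correct, so the requirements are met. This fixes $A$ up to length $n^k$ and ends the stage.

Now answer the learner's auxiliary queries according to the table. If some simulation was stopped, the learner exceeds one of the two bounds. Otherwise, for every choice of random bits, all its membership queries to $X_n$ are answered no. No other answer depends on the target, so the learner behaves identically on the target $\emptyset$. Since $X_n\neq\emptyset$, it errs with probability at least $1/2$ on one of these two targets. □

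This strengthens the separation of decision from search in [13].

**Corollary 11** Relative to the oracle of Theorem 10, $Q$ fails, although $\mathrm E=\mathrm{NE}=\oplus\mathrm E$ and every promise problem verifiable in time $2^{O(n)}$ has a solution in E.

**Proof:** Map an input $x$ to $0^m$, where $m$ has binary expansion $1x$. This turns linear exponential time into polynomial time, so the collapses follow from part 2.

If $Q$ held, then $\mathrm{KCE}_{c_0}$ would have a deterministic learner with no auxiliary oracle, by [5, Theorem 18], whose proof relativizes. This contradicts part 1. □

Some restriction on the auxiliary oracle is necessary. The list of the least distinguishing strings is computable in $\mathrm{FP}^{\mathrm{NP}}$, so one round of queries to a set in $\mathrm P^{\mathrm{NP}}$ produces it. So does one query to #P, since every $\mathrm{FP}^{\mathrm{NP}}$ function is computable with one such query [17]. We do not know whether one round of PP queries suffices relative to every oracle. Such queries need not have small weight, and our proofs do not cover them.

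## 6 Randomized and quantum search

The one-round randomized learner finds different distinguishing strings in different runs. We now ask whether a few rounds can produce a fixed string with good probability. For the two targets of the previous section, this means producing a fixed element of $X_n$.

We allow quantum algorithms, but we must give up the ⊕P queries, since a randomized algorithm can use them to simulate a whole prefix search [18].

**Definition 12** A *quantum $(r,p,b,\tau)$-procedure* has a finite set of questions of weight at most $b$. It starts in a fixed state and applies fixed unitaries, interleaved in a fixed order with $\tau$ direct queries to $X$ and with $r$ rounds. A round applies the standard quantum query to a table on $p$ query registers at once. Queries may be controlled. A final measurement gives the output. All four parameters are positive integers.

**Theorem 13** There is an absolute constant $C$ with the following property. Let $0<\alpha\le1$ and
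$$N\ge\big((2p)^r\,b\,\tau/\alpha\big)^C .$$
For every quantum $(r,p,b,\tau)$-procedure there are a nonempty $X\subseteq[N]$ and a table correct for $X$ on which each element of $X$ is output with probability less than $\alpha$.

The proof looks at increasing chains of sets along which the favored output keeps changing, while the answers are almost monotone. We first bound the length of such chains, and then use Section 3 to extend a longest one.

Fix a procedure, and set
$$\beta=\frac1{50\sqrt p},\qquad \epsilon=\frac{\alpha\beta^r}{8},\qquad \eta=\frac{\epsilon^2}{4\tau}.$$
Let $\ell$ be the least integer with $(3/4)^\ell\le\epsilon$, and put $m=4^\ell$. Then $m\le4\epsilon^{-5}$.

For a question $z$, define
$$u_z(X)=\min_{Y\in\mathrm{Yes}_z}w_{z,Y}(X\triangle Y),$$
with value $\infty$ if $\mathrm{Yes}_z$ is empty. When the value is finite, let $v_{z,X}$ be a weight function $w_{z,Y}$ that attains it. For $X\subseteq X'$ we then have
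$$u_z(X')\le u_z(X)+v_{z,X}(X'\setminus X).\tag{1}$$

We identify a table with its set of yes answers. For $0\le j\le m$, the table
$$O_{X,j}=\{z\mid u_z(X)\le j/(m+1)\}$$
is correct for $X$. By *run $(X,j)$* we mean the run on $X$ with this table.

For a state $\psi$ and a set $F$ of questions, let $q_\psi(F)$ be the expected number of the $p$ query registers that hold a member of $F$. It is additive in $F$. It is also the expectation of an operator with spectrum in $[0,p]$, so
$$\Big|\sqrt{q_\psi(F)}-\sqrt{q_\phi(F)}\Big|\le\sqrt p\,\|\psi-\phi\| .\tag{2}$$
Changing the table on $F$ changes the result of a round applied to $\psi$ by at most $2\sqrt{q_\psi(F)}$.

In run $(X,j)$, let $\psi_t$ be the state before round $t$, and let $q^{\rm dir}$ be the query magnitude of the direct queries. Define the weight function
$$W_{X,j}=q^{\rm dir}+(m+1)\sum_{t=1}^r\ \sum_{z\in O_{X,j}}q_{\psi_t}(\{z\})\,v_{z,X}.$$
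Its total is at most $B=\tau+(m+1)rpb$.

**Definition 14** A *chain* is a sequence $(Y_0,x_0),\dots,(Y_k,x_k)$, with $0\le k\le m$ and $Y_0\subseteq\dots\subseteq Y_k$, that satisfies the following conditions, where $W_j=W_{Y_j,j}$.

1. For $j\le k$, we have $x_j\in Y_j$, and run $(Y_j,j)$ outputs $x_j$ with probability at least $\alpha$.
2. For $j<k$, run $(Y_{j+1},j+1)$ outputs $x_j$ with probability less than $\alpha/2$.
3. For $j<k$, we have $(W_0+\dots+W_j)(Y_{j+1}\setminus Y_j)\le\eta/m$.

If the tables were exactly monotone along a chain, the procedure would be searching an ordered list. The next proof adapts the nested intervals of Ambainis [4] to approximate monotonicity.

**Lemma 15** There is no chain with $k=m$.

**Proof:** Suppose there is one. Write $O_j=O_{Y_j,j}$. In run $(Y_j,j)$, let $\psi^j_t$ be the state before round $t$ and $\psi^j_{r+1}$ the final state. Abbreviate $q_{\psi^j_t}$ to $q^j_t$.

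Let $a<j$. By condition 3, $W_a(Y_j\setminus Y_a)\le\eta$. If $z\in O_a\setminus O_j$, then (1) gives $v_{z,Y_a}(Y_j\setminus Y_a)>1/(m+1)$. By the definition of $W_a$,
$$q^a_t(O_a\setminus O_j)\le\eta\le\epsilon^2 .\tag{3}$$
Also, the direct queries of run $(Y_a,a)$ have magnitude at most $\eta$ on $Y_j\setminus Y_a$. Their contribution to the hybrid bound is therefore at most $2\sqrt{\tau\eta}=\epsilon$.

For an interval of integers $I=[a,a']\subseteq[0,m]$, define
$$h_t(I)=\max_{j\in I}\sqrt{q^a_t(O_a\triangle O_j)},\qquad D_t(I)=\epsilon+2\sum_{t'<t}h_{t'}(I).$$
The hybrid argument gives
$$\|\psi^a_t-\psi^j_t\|\le D_t(I)\qquad(j\in I,\ 1\le t\le r+1).\tag{4}$$

Suppose that $a'-a$ is a multiple of 4. Divide $I$ into four intervals of equal length, with consecutive ones sharing an endpoint. We bound the average of $h_t$ over these quarters.

Fix $t\le r$, and put $q=q^a_t$, $D=D_t(I)$, and $\gamma=4pD^2$. For $j\le j'$ in $I$, inequalities (2), (3), and (4) give
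$$q(O_j\setminus O_{j'})\le(\epsilon+\sqrt p\,D)^2\le\gamma .$$
So, for a quarter $J=[c,c']$ and any $j\in J$,
$$q(O_c\triangle O_j)=q(O_j)-q(O_c)+2q(O_c\setminus O_j)\ \le\ q(O_{c'})-q(O_c)+3\gamma .$$
The last expression telescopes over the four quarters, and its average is at most $h_t(I)^2/4+3\gamma$.

Take square roots, and use (2) and (4) to pass from $q$ to $q^c_t$. By concavity,
$$\operatorname*{avg}_J h_t(J)\ \le\ \tfrac12h_t(I)+\sqrt{3\gamma}+\sqrt p\,D\ \le\ \tfrac12h_t(I)+5\sqrt p\,D_t(I).$$

Now let $S(I)=\sum_{t=1}^r\beta^th_t(I)$. Since $5\sqrt p\,\beta/(1-\beta)\le1/8$, summing over $t$ yields
$$\operatorname*{avg}_J S(J)\ \le\ \tfrac12S(I)+\tfrac18\big(\epsilon+2S(I)\big)\ =\ \tfrac34S(I)+\tfrac{\epsilon}{8}.$$

We have $S([0,m])\le1$, because $h_t\le\sqrt p$. Pass to the best quarter $\ell$ times. We reach an interval $I=[j,j+1]$ with
$$S(I)\le(3/4)^\ell+\epsilon/2\le3\epsilon/2.$$
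By (4), the final states of runs $(Y_j,j)$ and $(Y_{j+1},j+1)$ are at distance at most
$$\epsilon+2\beta^{-r}S(I)\le4\epsilon\beta^{-r}=\alpha/2 .$$
But by conditions 1 and 2, their probabilities of outputting $x_j$ differ by more than $\alpha/2$. This is a contradiction. □

**Proof of Theorem 13:** Suppose that, for every nonempty $X$ and every table correct for it, some element of $X$ is output with probability at least $\alpha$.

Let $\Phi(\mathcal D)$ be the largest number of entries in a chain whose last set belongs to $\mathcal D$, or 0 if there is none. By Lemma 15, $\Phi\le m$. We apply Lemma 6 with
$$M=m+1,\qquad K=\lceil8/\alpha\rceil,\qquad\delta=\frac{\eta}{4m^2B}.$$
Each of $M$, $K$, and $1/\delta$ is bounded by a fixed power of $(2p)^rb\tau/\alpha$. Since $N/\ln(N+1)\ge\sqrt N$, the hypothesis of that lemma holds if $C$ is a large enough absolute constant. Let $\mathcal D$ be the resulting ideal.

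By part 1 of Lemma 6, $\mathcal D$ contains a nonempty set, and by our supposition this set gives a chain with one entry. Thus $\Phi(\mathcal D)=k+1$ for some $0\le k<m$. From now on we consider chains with exactly $k+1$ entries. Their last sets form a family essential for $\mathcal D$.

Draw $X$ from $\mathcal D$. Let $E(X)$ be the set of last elements $x_k$ of the chains with $Y_k\subseteq X$. The set $X\setminus E(X)$ contains the last set of no such chain, because $x_k\in Y_k$. By part 2 of Lemma 6,
$$\Pr[\,|E(X)|\le K\,]\le(N+1)^{-K}<1/4 .$$

Independently of $X$, order $[N]$ uniformly at random. List the chains according to the position of $x_k$, breaking ties in a fixed way, and select the first one with $Y_k\subseteq X$.

Given $X$, the selected $x_k$ is uniform in $E(X)$. At most $2/\alpha$ elements have probability $\alpha/2$ or more in run $(X,k+1)$. Hence the probability that $|E(X)|>K$ and $x_k$ is one of these elements is at most $2/(\alpha K)\le1/4$.

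For each fixed order, apply Lemma 5 to the sets $Y_k$ and the weight functions $W_0+\dots+W_k$, whose totals are at most $mB$. It gives
$$\Pr\big[\text{a chain is selected and }(W_0+\dots+W_k)(X\setminus Y_k)\ge\eta/m\big]\le\delta m^2B/\eta=1/4 .$$

Some choice of $X$ and of the order avoids all three bad events. This $X$ is nonempty, so run $(X,k+1)$ outputs some $x\in X$ with probability at least $\alpha$. Appending $(X,x)$ to the selected chain gives a chain with $k+2$ entries whose last set is in $\mathcal D$. This contradicts $\Phi(\mathcal D)=k+1$. □

**Corollary 16** There are a constant $\zeta>0$ and an oracle relative to which the following holds. Take any polynomial-time randomized or quantum algorithm that makes $o(n/\log n)$ rounds of parallel queries, possibly in superposition, to verifiable problems. For infinitely many $n$, the set $X_n$ is nonempty and, for some answers outside the promise, the algorithm on input $0^n$ outputs each element of $X_n$ with probability less than $2^{-\zeta n}$.

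**Proof:** Put $\zeta=1/(2C)$. Consider each algorithm, with its auxiliary problems, at infinitely many stages.

At a stage, choose a large $n$ beyond all lengths fixed so far. Fix every other part of the oracle that the algorithm or its auxiliary machines can reach on input $0^n$, leaving only $X_n$ open. By Lemma 4, the algorithm becomes a quantum $(r,p,b,\tau)$-procedure with $(2p)^rb\tau=2^{o(n)}$.

For large $n$, Theorem 13 applies with $N=2^n$ and $\alpha=2^{-\zeta n}$. Let $X_n$ be the set that it provides. □

For NP queries there is no promise, and the conclusion holds for the true answers. Prefix search finds the least element of $X_n$ in $O(n/\log n)$ rounds, so the bound on the number of rounds is optimal here too.
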